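# FedSpeed at a Fixed Radius: Lower Error Floor, Exponential Barrier, and Sharp Tractability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning trains one model on data that stay with the clients, and many methods add a local gradient ascent step to steer that model toward flat minima. These methods run with a fixed ascent radius $\rho$, whereas their standard error bounds vanish only if $\rho$ does. We determine when an equilibrium of the fixed-radius dynamics can be computed. We work with FedSpeed, which gives weight $\alpha$ to the perturbed gradient; $\alpha=1$ is sharpness-aware minimization (SAM).

For $L$-smooth non-convex clients with heterogeneity $\sigma_g$, FedSpeed with exact gradients reaches equilibrium residual $O(\alpha\rho^2L^2\sigma_g)$ at rate $O(1/T)$ in squared norm. Going a constant factor lower requires $e^{\Omega(d)}$ queries in dimension $d$, for every randomized algorithm. For strongly convex clients we find the exact boundary between linear convergence and exponential hardness. The problem is tractable at every condition number $\kappa$ if and only if $\alpha\rho^2L^2\le4(1-\alpha)$. In particular, SAM on two strongly convex losses is exponentially hard once $\rho L>(4+o(1))/\sqrt\kappa$.

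## 1 Introduction

Federated learning (McMahan et al., 2017) saves communication by letting clients take many local steps between aggregations. On heterogeneous data these steps pull the local models apart. FedSpeed (Sun et al., 2023a) responds with two devices. A *prox-correction term* removes the bias of local training. A *gradient perturbation* replaces the gradient of each loss $f$ by the quasi-gradient

$$\tilde g_f(x)=(1-\alpha)\nabla f(x)+\alpha\nabla f\big(x+\rho\nabla f(x)\big),\qquad \rho>0,\quad 0<\alpha\le1. \tag{1}$$

The aim is to obtain fast convergence and flat solutions together. However, the $O(1/T)$ rate of Sun et al. takes $\rho=O(1/\sqrt T)$, which switches the perturbation off as training gets longer. For fixed $\rho$, their bound on the squared gradient of the training loss stops at order $\alpha^2\rho^2L^2\sigma_g^2$.

Some such gap is expected, because the perturbation is meant to move the solution. The remaining question is whether the method reaches its own equilibrium, where the averaged quasi-gradient vanishes. A Taylor expansion suggests that it should, since (1) approximates the gradient of $f+\frac{\alpha\rho}2\|\nabla f\|^2$.

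We show exactly how far this picture holds. The averaged quasi-gradient is a gradient field up to an error of order $\rho^2$, and FedSpeed converges down to that error. The error itself can encode an arbitrary Brouwer fixed-point problem, even when all losses are strongly convex. Whether it can do so depends on the weight $1-\alpha$ left on the unperturbed gradient.

Our contributions are as follows.

- **The optimal error floor.** For non-convex clients, FedSpeed has squared residual floor $O(\alpha^2\rho^4L^4\sigma_g^2)$. No algorithm gets a constant factor below this with subexponentially many queries, regardless of its local interval or communication budget.
- **A sharp threshold.** For strongly convex clients, the sign of one explicit number $\tilde\mu(\mu,L,\rho,\alpha)$ decides the complexity. If it is positive, FedSpeed converges linearly to the exact equilibrium. If it is negative, every algorithm needs exponentially many queries to reach a fixed accuracy.
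- **The benefit of the local interval $K$.** When $\alpha\rho^2L^2<4(1-\alpha)$ and $K\gtrsim\log\kappa$, FedSpeed needs $\tilde O(\kappa/K+\sqrt\kappa)$ rounds at a fixed radius, under arbitrary heterogeneity.

## 2 Related Work

FedSpeed combines primal-dual federated optimization with sharpness-aware training. Our lower bounds connect this combination to the complexity of fixed points.

**Local consistency.** The correction term descends from FedPD (Zhang et al., 2021) and FedDyn (Acar et al., 2021). With exact local solutions these are forms of Douglas–Rachford splitting, whose linear rates are known (Lions & Mercier, 1979; Giselsson, 2017). Zhang et al. (2024) obtain accelerated communication for federated variational inequalities. Without correction, FedAvg minimizes a surrogate loss on quadratics (Charles & Konečný, 2021). Charles & Rush (2022) show that its update field can be non-conservative, and they exhibit cycles with non-convex losses. Their work is the closest in spirit to ours, but it gives no lower bound for general algorithms.

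**Gradient perturbation.** SAM is due to Foret et al. (2021), and the mixture in (1) to Zhao et al. (2022). Andriushchenko & Flammarion (2022) analyze the unnormalized step, with a shrinking radius in the stochastic case. Compagnoni et al. (2023) derive approximate implicit objectives. Si & Yun (2023) prove that fixed-radius SAM can stay away from the optima of the training loss. That result concerns one algorithm, and leaves open whether its equilibria can be computed. Federated SAM was introduced by Qu et al. (2022) and Caldarola et al. (2022). Later methods alter the perturbation to track a global direction (Sun et al., 2023b; Xiao et al., 2026; see also Sun & Tao, 2026), and so have different equilibria.

**Fixed points.** Exponential query bounds for Brouwer's problem originate with Hirsch, Papadimitriou & Vavasis (1989). Babichenko (2016) treats randomized algorithms, and Rubinstein (2016) gives a Euclidean construction. We use a smooth version of their hidden path, concealed by random directions as in Carmon et al. (2020). Pairing a Brouwer map with an auxiliary variable also appears in the min-max lower bounds of Daskalakis et al. (2021).

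What is new here is the embedding of such maps into the quasi-gradients of two losses. It works throughout the parameter range in which monotonicity can fail, and in the non-convex case it works at exactly the accuracy that FedSpeed attains.

## 3 Methodology

**Notations and preliminary.** Client $i\in[m]$ has loss $F_i(x)=\mathbb E_\xi F_i(x;\xi)$ on $\mathbb R^d$, where $\xi$ is a minibatch. Let $F=\frac1m\sum_iF_i$, and define

$$G_i(x)=\mathbb E_\xi\,\tilde g_{F_i(\cdot;\xi)}(x),\qquad G(x)=\frac1m\sum_iG_i(x).$$

An *equilibrium* is a zero of $G$, and $\|G(x)\|$ is the *residual* at $x$. Norms are Euclidean or operator norms. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

### 3.1 FedSpeed Algorithm

We analyze the algorithm of Sun et al. (2023a) with full participation. It starts from $x^0$ and $\hat g_i^{-1}=0$. In round $t$, each client sets $x^t_{i,0}=x^t$, and the updates are

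$$
\begin{aligned}
x^t_{i,k+1}&=x^t_{i,k}-\eta\Big(\tilde g^t_{i,k}-\hat g_i^{t-1}+\tfrac1\lambda(x^t_{i,k}-x^t)\Big),\qquad 0\le k<K,\\
\hat g_i^t&=\hat g_i^{t-1}-\tfrac1\lambda(x^t_{i,K}-x^t),\\
x^{t+1}&=\tfrac1m\textstyle\sum_i\big(x^t_{i,K}-\lambda\hat g_i^t\big).
\end{aligned}\tag{2}
$$

Here $\tilde g^t_{i,k}$ is the quasi-gradient of a fresh minibatch loss at $x^t_{i,k}$.

**Prox-correction term.** With exact gradients, every equilibrium $x$ gives a fixed point of (2), with $\hat g_i=G_i(x)$. Conversely, suppose the local step is a contraction. At a fixed point we have $x_{i,K}=x$ and $\sum_i\hat g_i=0$. The first identity forces $\hat g_i=G_i(x)$, and the second then gives $G(x)=0$. So the residual measures convergence for every $K$.

**Gradient perturbation.** The Jacobian of (1) is

$$M=(1-\alpha)A+\alpha B(I+\rho A),\tag{3}$$

where $A$ and $B$ are the Hessians before and after the ascent step. Client gradients need not vanish at an equilibrium, so these Hessians are taken at different points. Even if both are positive definite, $u^\top Mu$ can be negative.

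## 4 Convergence Analysis

**Assumption 4.1 (Smoothness).** Every $F_i(\cdot;\xi)$ has an $L$-Lipschitz gradient.

**Assumption 4.2 (Bounded variance).** Minibatches are independent, their gradients are unbiased, and $\mathbb E\|\nabla F_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma_l^2$ for all $x$.

**Assumption 4.3 (Bounded heterogeneity).** $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\sigma_g^2$ for all $x$.

These are the assumptions of Sun et al., except that smoothness is imposed per minibatch, because (1) evaluates one minibatch twice. Put $\sigma^2=\sigma_l^2+\sigma_g^2$ and $\Delta=F(x^0)-\inf F$.

For the lower bounds, a *query* returns the values and all derivatives of all client losses at one point. Computation and communication are free. We call accuracy $\epsilon$ **exponentially hard** for a class of problems if the following holds:

> For every large odd $d$ and every randomized algorithm making at most $e^{cd}$ queries, the class contains an instance with two clients and $\sigma_l=0$ that has an equilibrium, but on which the output has residual above $\epsilon$ with probability at least $0.9$.

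**Proof sketch.** The upper bounds compare $G$ with a gradient field or a monotone operator. For the lower bounds, we give the two clients opposite slopes along one coordinate. The ascent step then carries each client to a region where we may choose a new Hessian. In the first region, the ascent step writes the value $\Psi(y)$ of an arbitrary map into auxiliary coordinates. In the second, the gradient transfers this value to the $y$-coordinates. Averaging cancels the auxiliary components and leaves a multiple of $y-\Psi(y)$. With strongly convex losses, the negative direction in (3) is used to cancel the restoring force of strong convexity.

As in the original analysis, the non-convex bound concerns a shifted sequence. Let $\bar g^t=\frac1m\sum_i\hat g_i^t$ and $\gamma=1-(1-\eta/\lambda)^K$, and set $z^t=x^t+\lambda(2-1/\gamma)\bar g^{t-1}$.

**Theorem 4.4 (Non-convex upper bound).** Let Assumptions 4.1–4.3 hold, with $\rho L\le1/4$, $\lambda\le c/L$ and $\eta=\lambda/K$. For all $K,T\ge1$,

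$$\frac1T\sum_{t<T}\mathbb E\|G(z^t)\|^2\le C\left[\frac{\Delta+\alpha\rho\sigma^2}{\lambda T}+\frac{\lambda L\sigma_l^2}{mK}+\lambda^2L^2\Big(\frac{\sigma^2}T+\frac{\sigma_l^2}K\Big)+\alpha^2\rho^4L^4\sigma^2\right].$$

In particular, $\lambda=c/L$ gives $O\big((L\Delta+\sigma^2)/T+\sigma_l^2/K+\alpha^2\rho^4L^4\sigma^2\big)$.

**Theorem 4.5 (The floor is optimal).** Let $\rho L\le1$ and $\sigma_g>0$.

**(a)** Accuracy $c\alpha\rho^2L^2\sigma_g$ is exponentially hard under Assumptions 4.1–4.3, even with $\Delta\le L\rho^2\sigma_g^2$.

**(b)** If the ascent step in (1) is normalized to length $\rho_0$, then accuracy $c\alpha L\rho_0$ is exponentially hard, with $\sigma_g=CL\rho_0$.

Part (b) is also tight. With normalized steps, $\|G-\nabla F\|\le\alpha L\rho_0$ everywhere, so gradient descent on $F$ reaches that order.

Now suppose that every $F_i(\cdot;\xi)$ is also $\mu$-strongly convex. Write $\kappa=L/\mu$, $\bar L=(L+\mu)/2$ and $\delta=(L-\mu)/2$, and define

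$$\tilde\mu=\min_{t\in[\mu,L]}\Big\{(1-\alpha)t+\alpha\bar L(1+\rho t)-\alpha\delta\sqrt{1+2\rho t+\rho^2(2\bar Lt-\mu L)}\Big\}.\tag{4}$$

Let $\tilde L=(1+\alpha\rho L)L$ and $\tilde\sigma=(1+\alpha\rho L)\sigma_l$. A map $V$ is *$\ell$-cocoercive* if $\|V(x)-V(y)\|^2\le\ell\langle V(x)-V(y),x-y\rangle$ for all $x,y$.

**Theorem 4.6 (Sharp threshold).** Consider strongly convex losses under Assumptions 4.1–4.2.

**(a)** Suppose $\tilde\mu>0$. There is a unique equilibrium $x^*$, and every $G_i$ is $\ell$-cocoercive with $\ell=\tilde L^2/\tilde\mu$. For this or any other valid $\ell$, choose

$$\lambda\le\frac2{\sqrt{\tilde\mu\ell}},\qquad\eta\le\min\Big\{\frac1\ell,\frac\lambda2\Big\},\qquad K\ge\frac\lambda\eta\log\frac{54}{\lambda\tilde\mu}.$$

With $D_0^2=\frac1m\sum_i\|x^0-x^*-\lambda G_i(x^*)\|^2$, FedSpeed satisfies

$$\big(\mathbb E\|x^T-x^*\|^2\big)^{1/2}\le2\Big(1-\frac{\lambda\tilde\mu}{18}\Big)^TD_0+\frac{36\tilde\sigma}{\tilde\mu}\sqrt{\frac\eta\lambda}.$$

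**(b)** Suppose $\tilde\mu<0$. There is $c_*=c_*(\mu,L,\rho,\alpha)>0$, independent of $d$, such that for every $\sigma_g>0$, accuracy $c_*\sigma_g$ is exponentially hard under Assumption 4.3.

At $\tilde\mu=0$ the field is monotone and Lipschitz. If an equilibrium exists, the extragradient method (Korpelevich, 1976) then reduces the residual at a dimension-free polynomial rate. So hardness begins exactly when $\tilde\mu$ becomes negative.

**Corollary 4.7.** Fix $L,\rho,\alpha$.

1. If $\alpha\rho^2L^2\le4(1-\alpha)$, then $\tilde\mu\ge\mu$ for every $\mu$. Otherwise $\tilde\mu<0$ for all sufficiently large $\kappa$.
2. Suppose $\theta:=\frac{\rho L}2\sqrt{\alpha/(1-\alpha)}<1$ and $\sigma_l=0$, and put $\tilde\kappa=\kappa/(1-\theta)$. For every $K\ge2\log(27\tilde\kappa)$, FedSpeed can be tuned to reach $\|x^T-x^*\|\le\epsilon D_0$, for $0<\epsilon<1$, with
$$T=O\Big(\Big(\frac{\tilde\kappa\log(27\tilde\kappa)}K+\sqrt{\tilde\kappa}\Big)\log\frac2\epsilon\Big).$$
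3. For $\alpha=1$, we have $\tilde\mu<0$ exactly when $\rho\bar L(\delta-\sqrt{\mu L})>\sqrt{\mu L}$. As $\kappa\to\infty$, this reads $\rho L>(4+o(1))/\sqrt\kappa$.

**Remark 4.8.** For $\rho L\le1/4$, inequality (5) below gives $\|\nabla F\|\le\frac43(\|G\|+\alpha\rho L\sigma)$. Theorem 4.4 therefore recovers the $\rho^2$ floor of Sun et al. for $\|\nabla F\|^2$. That floor reflects the intended change of target, while the $\rho^4$ floor is the error in reaching it. Our lower bounds concern the latter. Minimizing $F$ itself is easy on the instances of Theorem 4.6(b).

**Remark 4.9.** The two clients may be read as two equally likely minibatches on one machine. The lower bounds therefore apply to centralized minibatch SAM. Theorem 4.5(a) also holds for $-1\le\rho L<0$. This covers the fixed points of FedAvg with two local steps ($\alpha=1/2$) and of first-order MAML ($\alpha=1$).

## 5 Hyperparameter Sensitivity

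We report no experiments. The table evaluates Corollary 4.7 at the positive perturbation weights tested by Sun et al.

| $\alpha$ | 0.5 | 0.75 | 0.875 | 0.9375 | 1 |
|---|---|---|---|---|---|
| Largest $\rho L$ tractable for every $\kappa$ | 2 | 1.155 | 0.756 | 0.516 | 0 |

The gradient-penalty approximation depends only on $\beta=\alpha\rho$. The tractability condition is $\beta L\le2\sqrt{\alpha(1-\alpha)}$. Hence the same penalty weight $0<\beta\le1/L$ is tractable at every condition number with $\alpha=1/2$, and exponentially hard at large condition numbers with $\alpha=1$. This comparison concerns the unnormalized step analyzed by Sun et al.; their experiments normalize it.

## 6 Conclusion

At a fixed radius, FedSpeed attains the smallest residual that is computationally accessible on non-convex problems, up to a constant factor. On strongly convex problems it converges linearly on one side of an explicit threshold, and no algorithm is efficient on the other side. The results are worst-case statements about optimization. They leave open the corresponding upper bounds under partial participation and the effect of the perturbation on test error.

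## A Gradient Perturbation

**Lemma A.1.** Each $G_i$ is $\tilde L$-Lipschitz, and the minibatch quasi-gradient has variance at most $\tilde\sigma^2$.

*Proof.* The first claim follows from (1). For the second, put $x'=x+\rho\nabla F_i(x)$ and compare with the deterministic vector $(1-\alpha)\nabla F_i(x)+\alpha\nabla F_i(x')$. Replacing the random ascent point by $x'$ costs at most $\alpha\rho L\sigma_l$ in root mean square. Replacing the minibatch gradients at $x$ and $x'$ by their means costs at most $\sigma_l$. ∎

The next lemma uses the sup-convolution of Lasry & Lions (1986), which Möllenhoff & Khan (2023) relate to SAM.

**Lemma A.2.** Under Assumptions 4.1–4.3 with $\rho L\le1/4$, there is a $2L$-smooth function $P$ such that

$$\|\nabla P-G\|\le2\alpha\rho^2L^2(\sigma+\|G\|),\qquad P(x^0)-\inf P\le2\Delta+\alpha\rho\sigma^2.$$

*Proof.* For a minibatch loss $f$, let $f^\rho(x)=\max_y\{f(y)-\|y-x\|^2/(2\rho)\}$. The unique maximizer satisfies $y=x+\rho\nabla f(y)$ and is $\frac43$-Lipschitz in $x$. Moreover $\nabla f^\rho(x)=\nabla f(y)$, and smoothness gives $f\le f^\rho\le f+\rho\|\nabla f\|^2$. We have

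$$\|\nabla f(y)-\nabla f(x+\rho\nabla f(x))\|\le\rho L\|\nabla f(y)-\nabla f(x)\|\le\rho^2L^2\|\nabla f(y)\|\le\tfrac43\rho^2L^2\|\nabla f(x)\|.$$

Let $P$ be the average of $(1-\alpha)f+\alpha f^\rho$ over clients and minibatches. The average of $\|\nabla f\|^2$ is at most $\sigma^2+\|\nabla F\|^2$. Hence

$$\|\nabla P-G\|\le\tfrac43\alpha\rho^2L^2(\sigma+\|\nabla F\|),\qquad\|\nabla F-G\|\le\alpha\rho L(\sigma+\|\nabla F\|).\tag{5}$$

The second inequality gives $\sigma+\|\nabla F\|\le\frac43(\sigma+\|G\|)$, which proves the first claim. The second claim follows from $P\ge F$ and $\|\nabla F(x^0)\|^2\le2L\Delta$. ∎

**Lemma A.3.** Let $f$ be $\mu$-strongly convex and $L$-smooth.

1. $\langle\tilde g_f(x)-\tilde g_f(x'),x-x'\rangle\ge\tilde\mu\|x-x'\|^2$ for all $x,x'$.
2. There are symmetric $2\times2$ matrices $A',B'$ of norm $\delta$ such that (3), with $A=\bar LI+A'$ and $B=\bar LI+B'$, has $M_{11}=\tilde\mu$.
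3. If $\theta<1$, then $\tilde g_f$ is $L/(1-\theta)$-cocoercive.

Claims 1 and 3 pass to each $G_i$, by linearity and Jensen's inequality.

*Proof.* Let $u,a,b$ be the increments, from $x'$ to $x$, of the point, its gradient, and the gradient at its ascent point. Divide all three by $\|x-x'\|$, and put $w=u+\rho a$. Since $\nabla f-\bar L\,\mathrm{Id}$ is $\delta$-Lipschitz,

$$\|a-\bar Lu\|\le\delta,\qquad\|b-\bar Lw\|\le\delta\|w\|.$$

With $t=\langle a,u\rangle\in[\mu,L]$, these give $\|a\|^2\le2\bar Lt-\mu L$ and $\langle b,u\rangle\ge\bar L(1+\rho t)-\delta\|w\|$. Since $\|w\|^2=1+2\rho t+\rho^2\|a\|^2$, claim 1 follows.

For claim 2, take $u=(1,0)$ and a minimizing $t$ in (4). Choose $a$ with $\langle a,u\rangle=t$ and $\|a-\bar Lu\|=\delta$. Let $A'$ and $B'$ be $\delta$ times reflections, chosen so that $A'u=a-\bar Lu$ and $B'u=-\delta w/\|w\|$. Then $u^\top Mu=(1-\alpha)t+\alpha\langle Bu,w\rangle=\tilde\mu$.

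For claim 3, cocoercivity of $\nabla f$ gives $L\langle a,u\rangle\ge\|a\|^2$ and $L\langle b,w\rangle\ge\|b\|^2$. Therefore

$$L\langle(1-\alpha)a+\alpha b,u\rangle\ge(1-\alpha)\|a\|^2+\alpha\|b\|^2-\alpha\rho L\langle a,b\rangle\ge(1-\theta)\big((1-\alpha)\|a\|^2+\alpha\|b\|^2\big).$$

The right side is at least $(1-\theta)\|(1-\alpha)a+\alpha b\|^2$. ∎

## B Proofs for Analysis

For random vectors indexed by clients, write $|v|_2=(\frac1m\sum_i\mathbb E\|v_i\|^2)^{1/2}$.

### B.1 Proof of Theorem 4.4

Unrolling (2) with $\eta=\lambda/K$ gives

$$x^t_{i,k}-x^t=-\frac\lambda K\sum_{j<k}(1-1/K)^{k-1-j}\big(\tilde g^t_{i,j}-\hat g^{t-1}_i\big).\tag{6}$$

Here $\gamma\in[1-1/e,1]$. Let $h_i^t=\sum_kw_k\tilde g^t_{i,k}$, where the weights $w_k=(1-1/K)^{K-1-k}/(\gamma K)$ sum to one and are at most $2/K$. Let $\bar h^t$ be its average over clients. As observed by Sun et al.,

$$\hat g_i^t=(1-\gamma)\hat g_i^{t-1}+\gamma h_i^t,\qquad z^{t+1}=z^t-\lambda\bar h^t.$$

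The first identity follows from (6). The second then follows from $x^{t+1}=x^t-\lambda(2\bar g^t-\bar g^{t-1})$.

Put $\varepsilon=2\lambda L$ and $\nu=2\sigma_l/\sqrt K$, and define

$$g_t=|G(z^t)|_2,\qquad a_t=2L\max_k|x^t_{i,k}-z^t|_2,\qquad b_t=|\hat g_i^{t-1}-G_i(z^t)|_2.$$

**Tracking.** The errors $\tilde g^t_{i,k}-G_i(x^t_{i,k})$ are martingale differences. So (6) and Lemma A.1 give $|x^t_{i,k}-x^t|_2\le\lambda(a_t+b_t+\nu)$. Also $|x^t-z^t|_2\le\lambda(g_t+b_t)$. For $\varepsilon\le1/64$ it follows that

$$a_t\le2\varepsilon(2b_t+g_t+\nu).$$

Similarly $|h_i^t-G_i(z^t)|_2\le a_t+2\nu$. Therefore

$$b_{t+1}\le b_t/e+(a_t+2\nu)+\varepsilon(g_t+a_t+2\nu)\le\tfrac12b_t+5\varepsilon g_t+5\nu.$$

Squaring and summing these two recursions yields

$$\sum_{t<T}a_t^2\le C\varepsilon^2\Big(b_0^2+\sum_{t<T}g_t^2+T\nu^2\Big),\qquad b_0^2\le4(\sigma^2+2L\Delta).\tag{7}$$

**Descent.** Conditionally on the start of round $t$, the mean of $\bar h^t$ is $G(z^t)+r^t$, where $|r^t|_2\le a_t$. Conditional independence of the clients gives $\mathbb E\|\bar h^t\|^2\le3(g_t^2+a_t^2+2\nu^2/m)$.

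With $\phi=2\alpha\rho^2L^2\sigma$, Lemma A.2 gives $\|\nabla P-G\|\le\|G\|/8+\phi$. By Young's inequality,

$$\langle\nabla P,G+r^t\rangle\ge\tfrac12\|G\|^2-C(\phi^2+\|r^t\|^2).$$

Smoothness of $P$ now implies

$$\mathbb EP(z^{t+1})\le\mathbb EP(z^t)-\tfrac\lambda4g_t^2+C\lambda\big(\phi^2+a_t^2+\varepsilon\nu^2/m\big).$$

Sum over $t$ and apply (7). For a small enough absolute bound on $\varepsilon$, the term $C\varepsilon^2\sum g_t^2$ is absorbed. Since $z^0=x^0$, Lemma A.2 finishes the proof. ∎

### B.2 A Smooth Hidden Fixed Point

**Lemma B.1.** There are absolute constants $R\ge4$ and $c>0$ such that, for every large $n$, there is a random smooth map $\Psi:\mathbb R^n\to\mathbb R^n$ with the following properties.

- It vanishes outside the ball of radius $R$. Its values and first two derivatives have norm at most $R$.
- Any randomized algorithm that reads $\Psi$ and all its derivatives at no more than $e^{cn}$ points outputs $y$ with $\|y-\Psi(y)\|\ge c$, with probability at least $0.9$.

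*Proof.* **The curve.** Fix a unit vector $u_0$ and four mutually orthogonal subspaces of $u_0^\perp$, each of dimension $\lfloor(n-1)/4\rfloor$. Let $N=\lceil e^{cn}\rceil+3$. Draw independent uniform unit vectors $u_1,\dots,u_N$, with $u_j$ in subspace number $j\bmod4$.

Choose a smooth $h$ with $h(s)=s$ for $s\le1$, $h'>0$ on $(-\infty,3)$, and $h=2$ on $[3,\infty)$. Choose a smooth $b:\mathbb R\to[0,1]$ supported on $[0,2]$, with $b'>0$ on $(0,\frac12)$ and $b'<0$ on $(\frac12,2)$. Let $b_0=\min_{s\in[0,1]}\max\{b(s),b(s+1)\}>0$, and set

$$\Gamma(s)=h(s)u_0+\sum_{j=1}^Nb(s-j)u_j,\qquad s<N+1.$$

By concentration on the sphere, $|\langle u_j,u_k\rangle|\le b_0/4$ for all $j\ne k$, except with probability $N^2e^{-\Omega(n)}$. On the exceptional event set $\Psi=0$. Otherwise we claim that, for an absolute $c_1>0$,

$$\|\Gamma(s)-\Gamma(s')\|\ge c_1\min\{1,|s-s'|\}.\tag{8}$$

If $|s-s'|\le2$, at most four consecutive $u_j$ are involved besides $u_0$, and they are orthonormal. In these coordinates the curve is injective with nonzero velocity. For $s<2$ this follows from $h'>0$. For $s\in[j,j+1)$ with $j\ge2$, the first nonzero coefficient in the sum has index $j-1$ and negative derivative. The local geometry is straight for $s\le1$ and periodic for $s\ge3$, so compactness gives (8) for such pairs.

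If $s'>s+2$ and $s'\ge2$, take the $u_j$, $j\ge1$, with the largest coefficient in $\Gamma(s')$. Then $\langle\Gamma(s')-\Gamma(s),u_j\rangle\ge b_0/2$. If $s+2<s'<2$, then $h(s')-h(s)\ge1$. This proves (8).

**The tube.** Each derivative of $\Gamma$ is bounded independently of $n$. Together with (8), this gives an absolute $r<b_0/2$ such that the representation

$$y=\Gamma(s)+p,\qquad p\perp\Gamma'(s),\quad\|p\|<r,$$

is unique when it exists. Indeed, two representations would have nearby parameters by (8), and $s\mapsto\|y-\Gamma(s)\|^2$ is strictly convex between them. Implicit differentiation of $\langle y-\Gamma(s),\Gamma'(s)\rangle=0$ bounds the derivatives of $s(y)$ and $p(y)$ independently of $n$.

**The map.** Choose smooth profiles $a_1,a_2$ on $[0,r]$, both vanishing near $r$, such that:

- $a_1=-1$ on $[0,r/4]$, $a_1=1$ on $[r/2,3r/4]$, and $a_1\ge0$ afterwards;
- $a_2\ge0$, with $a_2=1$ on $[0,r/2]$ and $a_2=0$ on $[3r/4,r]$.

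Let $\omega(s)\in[0,1]$ be smooth with bounded derivatives, equal to one on $[-1,N-1]$ and zero outside $[-2,N]$. With $\Lambda=20/r$, define

$$\Psi(y)=-\Lambda\omega(s)\Big(a_1(\|p\|)\frac{\Gamma'(s)}{\|\Gamma'(s)\|}+a_2(\|p\|)\,p\Big)$$

in the tube, and $\Psi=0$ elsewhere. This map is smooth and supported in the ball of radius 4. It satisfies the first property for an absolute $R$.

We check that $V=y-\Psi(y)$ has norm at least $r/4$ unless $y$ is in the tube with $s>N-1$.

- Outside the tube, $V=y$ and $\|y\|\ge r$, because the tube contains the open ball of radius $r$ about the origin.
- For $s\le1$, we have $V=(s+\Lambda\omega a_1)u_0+(1+\Lambda\omega a_2)p$. Either $\|p\|\ge r/4$, or the first coefficient is $s-\Lambda\omega\le-1$.
- For $1\le s\le N-1$ and $\|p\|\le3r/4$, we have $\|\Psi\|\ge\Lambda r/4=5$, while $\|y\|\le4$.
- For $1\le s\le N-1$ and $\|p\|\ge3r/4$, we have $a_2=0$ and $a_1h'\ge0$. Hence $\langle V,u_0\rangle\ge h(s)-r\ge1/2$.

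**The queries.** Count the output as one more query, so there are at most $N-2$. Run the algorithm with a surrogate oracle that answers query $t$ using only the part $s<t+1$ of the curve. This part depends only on $u_1,\dots,u_t$. If those vectors are not nearly orthogonal, the oracle answers arbitrarily.

In this run, query $y_t$ is independent of $u_t,\dots,u_N$. Except with probability $N^2e^{-\Omega(n)}$, every $y_t$ with $\|y_t\|\le4$ therefore has $|\langle y_t,u_j\rangle|\le b_0/4$ for all $j\ge t$. Such a query is at distance at least $3b_0/4>r$ from every $\Gamma(s)$ with $s\ge t+1$. Queries with $\|y_t\|>4$ lie outside the support.

By induction the true and surrogate runs coincide, and the output has $\|V\|\ge r/4$. For small $c$ and large $n$, the total exceptional probability is below $0.1$. ∎

Every such $\Psi$ maps the ball of radius $R$ into itself, so it has a fixed point by Brouwer's theorem.

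### B.3 Proof of Theorem 4.5

Write $x=(y,v,\tau)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, and let $J(y,v,\tau)=(y,-v,-\tau)$. Both lower bounds use clients $f$ and $f\circ J$, for which

$$G(x)=\tfrac12\big(\tilde g_f(x)+J\tilde g_f(Jx)\big).\tag{9}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Let $\varphi:\mathbb R^n\to\mathbb R^n$ be the identity times a smooth radial cutoff, so that $\varphi(v)=v$ for $\|v\|\le2R$ and $\varphi(v)=0$ for $\|v\|\ge3R$.

**Part (a).** By rescaling the variable and the losses, it suffices to treat $L=1$, $\sigma_g=2/\rho$ and $x^0=0$. Let $\varepsilon$ be a small absolute constant, and let $q>0$ solve $q(1+\alpha\rho q)=\alpha\rho\varepsilon^2$. Put $Q=\operatorname{diag}(qI,\frac12I,\frac12)$ and

$$f(x)=\tfrac12x^\top Qx+\frac\tau\rho+\varepsilon H(x),\qquad H(x)=\big\langle\varphi(v),\ \chi(\tau)\Psi(y)-\chi(\tau-1)\varphi(y)\big\rangle.$$

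The function $H$ and its first two derivatives are bounded by absolute constants. For small $\varepsilon$, the clients are thus 1-smooth, their heterogeneity is at most $2/\rho$, and $\Delta\le1$. One query to $\Psi$ answers one query to both clients.

The map $\tilde g_f(x)-(Q+\alpha\rho Q^2)x$ is $O(\varepsilon)$-Lipschitz. By (9), the $(v,\tau)$-component of $G(x)$ therefore has norm at least $\frac18\|(v,\tau)\|$. Since $G$ is 2-Lipschitz,

$$\|G(y,0,0)\|\le17\,\|G(y,v,\tau)\|.\tag{10}$$

At $(y,0,0)$ the gradient of $f$ is $(qy,\varepsilon\Psi(y),1/\rho)$. The ascent point is $((1+\rho q)y,\ \rho\varepsilon\Psi(y),\ 1)$. Whenever $\Psi(y)\ne0$, its first two blocks lie where $\varphi$ is the identity. In all cases, the $y$-gradient of $f$ at the ascent point is $q(1+\rho q)y-\rho\varepsilon^2\Psi(y)$. Hence

$$G(y,0,0)=\alpha\rho\varepsilon^2\big(y-\Psi(y),\,0,\,0\big).\tag{11}$$

An equilibrium exists by (11). By (10), (11) and Lemma B.1, the output has residual above $c\alpha\rho=\frac c2\alpha\rho^2\sigma_g$ with probability at least $0.9$. Averaging over $\Psi$ gives a fixed instance with this property.

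For $-1\le\rho<0$, reverse the sign of the $\varphi(y)$ term in $H$, and take the small positive root of $q(1+\alpha\rho q)=\alpha|\rho|\varepsilon^2$. Then (10) still holds, and (11) holds with $|\rho|$ in place of $\rho$. This proves the extension in Remark 4.9.

**Part (b).** Rescale to $L=\rho_0=1$. Use the same $f$, where $\rho$ is now a small absolute constant. The ascent displacement is $\nabla f/\|\nabla f\|$, with any vector of norm at most one used where $\nabla f=0$.

We have $\|G(x)-Qx\|\le\frac12+O(\varepsilon)\le1$. So a point of residual at most one lies in the slab $\|(v,\tau)\|\le4$. On this slab $\|\nabla f\|\ge1/(2\rho)$, and the displacement is $2\rho$-Lipschitz. Thus $\tilde g_f(x)-Qx$ is $O(\rho+\varepsilon)$-Lipschitz on the slab, and (10) holds there.

At $(y,0,0)$ the ascent step has effective size $\rho'=1/\|\nabla f\|$. If $\|y\|\le R$, then $\rho'=\rho(1+O(\rho^2))$, so the $\tau$-coordinate of the ascent point is in $(\frac34,1]$. The previous calculation gives

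$$G_y(y,0,0)=q(1+\alpha\rho'q)y-\alpha\rho'\varepsilon^2\Psi(y)=\alpha\rho\varepsilon^2\big(y-\Psi(y)+O(\rho^2)\big).$$

If $\|y\|>R$, then $G_y(y,0,0)=q(1+\alpha\rho'q)y$, whose norm is at least $qR\ge\alpha\rho\varepsilon^2$. This continuous field points outward on large spheres, so it has a zero, which is an equilibrium by (9). For small enough $\rho$, Lemma B.1 gives residual above $c\alpha$. ∎

### B.4 Proof of Theorem 4.6(a)

By Lemmas A.1 and A.3, each $G_i$ is $\tilde\mu$-strongly monotone and $\tilde L$-Lipschitz. This gives the unique zero of $G$ and the stated cocoercivity.

Translate $x^*$ to zero, and subtract $G_i(x^*)$ from the quasi-gradients and from $\hat g_i$. The recursion (2) is unchanged, because these shifts average to zero. We may thus assume $G_i(0)=0$.

Let $s_i^t=x^t+\lambda\hat g_i^{t-1}$, and let $p_i$ solve $p_i+\lambda G_i(p_i)=s_i^t$. Dropping indices, strong monotonicity and cocoercivity give

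$$\|s\|^2\le\Big(\frac1{\lambda\tilde\mu}+2+\lambda\ell\Big)\lambda\langle p,G_i(p)\rangle\le\frac9{\tilde\mu}\langle p,G_i(p)\rangle.$$

The last step uses $\lambda\tilde\mu\le2$ and $\lambda^2\tilde\mu\ell\le4$. Since $\|2p-s\|^2=\|s\|^2-4\lambda\langle p,G_i(p)\rangle$, we obtain

$$\|2p-s\|\le(1-2\lambda\tilde\mu/9)\|s\|,\qquad\|p\|\le\|s\|.\tag{12}$$

The mean local step fixes $p_i$. Up to an additive constant, it equals $(1-\eta/\lambda)(\mathrm{Id}-\eta'G_i)$, where $\eta'=\eta/(1-\eta/\lambda)\le2/\ell$. It is therefore a contraction with factor $1-\eta/\lambda$. Each step adds variance at most $\eta^2\tilde\sigma^2$. By the choice of $K$, the error $e_i=x^t_{i,K}-p_i$ satisfies

$$|e|_2\le\frac{\lambda\tilde\mu}{54}\big(|x^t|_2+|s^t|_2\big)+\nu,\qquad\nu=\tilde\sigma\sqrt{\eta\lambda}.\tag{13}$$

Put $v_i=2x^t_{i,K}-s_i^t$, with average $\bar v$. Then (2) gives

$$x^{t+1}=\bar v,\qquad s_i^{t+1}=\tfrac12s_i^t+\tfrac12(2\bar v-v_i).$$

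The map $(v_i)\mapsto(2\bar v-v_i)$ is an isometry. By (12),

$$|s^{t+1}|_2\le(1-\lambda\tilde\mu/9)|s^t|_2+|e|_2,\qquad|x^{t+1}|_2\le|s^t|_2+2|e|_2.$$

Define $D_{t+1}=(1-\lambda\tilde\mu/18)D_t+\nu$. We claim that $|s^t|_2\le D_t$ and $|x^t|_2\le2D_t$. Both hold at $t=0$. If they hold at $t$, then (13) gives $|e|_2\le\lambda\tilde\mu D_t/18+\nu$. Hence $|s^{t+1}|_2\le D_{t+1}$ and $|x^{t+1}|_2\le\frac{11}9D_t+2\nu\le2D_{t+1}$. Solving the recursion for $D_T$ proves the bound. ∎

### B.5 Proof of Theorem 4.6(b)

Constants in this proof may depend on $\mu,L,\rho,\alpha$, but never on $n$. We choose parameters $t_0,\zeta,S$ in that order.

**Cancelling the restoring force.** Take $A',B'$ from Lemma A.3. For $t\in[0,1]$, put $A_t=\bar LI+tA'$ and $B_t=\bar LI+tB'$. Let $M_t$ be the matrix (3), with diagonal entries $e_1(t),e_2(t)$.

Both entries are positive at $t=0$, and $e_1(1)=\tilde\mu<0$. Their sum is always at least $2\mu$, because $\operatorname{tr}(B_tA_t)\ge0$. Let $t_*\in(0,1)$ be the first time either entry vanishes. After exchanging the coordinates if necessary, $e_1(t_*)=0$ and $e_2(t_*)\ge2\mu$. Also $B'_{12}\ne0$, since a diagonal $B_t$ makes both entries positive.

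Take $t_0<t_*$ close to $t_*$, and define $\varepsilon$ by

$$e_1(t_0)=-\alpha\rho\varepsilon\,t_0B'_{12}.\tag{14}$$

Then $\varepsilon\to0$ as $t_0\to t_*$. Let $e_{\min}>0$ be the minimum of $e_1$ and $e_2$ on $[0,t_0]$.

**The losses.** Let the matrices act blockwise on $w=(y,v)\in\mathbb R^{2n}$. Choose a smooth, compactly supported $\vartheta:[0,\infty)\to[0,t_0]$ that equals $t_0$ on $[0,4R(1+\rho L)+1]$ and satisfies

$$s|\vartheta'(s)|+s^2|\vartheta''(s)|\le\zeta.$$

A slowly decreasing function of $\log s$ has these properties. With $H(w)=\langle\varphi(v),\Psi(y)\rangle$, set

$$h_1(w)=\tfrac12\vartheta(\|w\|)\,w^\top A'w+\varepsilon H(w),\qquad h_2(w)=\tfrac12\vartheta(\|w\|)\,w^\top B'w.$$

For small $|\varepsilon|$ and $\zeta$, we have $\|\nabla^2h_j\|\le t_*\delta+O(|\varepsilon|+\zeta)\le\frac{1+t_*}2\delta$. The values and gradients of $h_j$ are bounded independently of $n$. Define

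$$f(w,\tau)=\frac{\bar L}2(\|w\|^2+\tau^2)+\frac{S\tau}\rho+\chi\Big(\frac\tau S\Big)h_1(w)+\chi\Big(\frac\tau S-1\Big)h_2(w).$$

The last two terms have disjoint supports, and their first and second derivatives involving $\tau$ are $O(1/S)$. For large $S$, we therefore have $\|\nabla^2f-\bar LI\|\le\delta$. So the clients $f$ and $f\circ J$ are $\mu$-strongly convex and $L$-smooth. Their heterogeneity is at most $S/\rho+O(1)$ everywhere.

**The coordinate $\tau$.** By (9), $G_\tau=\bar L(1+\alpha\rho\bar L)\tau+O(1/S)$. For large $S$, residual at most one thus forces $|\tau|\le2/\bar L$.

For such $\tau$, the first gradient of $f$ is evaluated where $\chi(\tau/S)$ is identically one. The ascent step moves $\tau$ to $S+(1+\rho\bar L)\tau$, where the second cutoff is identically one. Put $f_j=\frac{\bar L}2\|w\|^2+h_j$ and

$$U(w)=(1-\alpha)\nabla f_1(w)+\alpha\nabla f_2\big(w+\rho\nabla f_1(w)\big).$$

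Then $G_w(w,\tau)=\bar U(w):=\frac12(U(w)+JU(Jw))$, where $J(y,v)=(y,-v)$.

**The region $\|w\|\ge4R$.** Here $H$ vanishes. With $t=\vartheta(\|w\|)$, we have $\nabla f_1(w)=A_tw+O(\zeta\|w\|)$. The ascent point has norm between $\frac12\|w\|$ and $(2+\rho L)\|w\|$, so $\vartheta$ changes by $O(\zeta)$ along the step. Thus $U(w)=M_tw+O(\zeta\|w\|)$, and

$$\bar U(w)=\big(e_1(t)y,\ e_2(t)v\big)+O(\zeta\|w\|).$$

For $\zeta$ small relative to $e_{\min}$, this has norm at least $2Re_{\min}$.

**The region $\|w\|\le4R$.** Here $\vartheta=t_0$ at both evaluation points. Hence

$$U(w)=M_{t_0}w+\varepsilon\big((1-\alpha)I+\alpha\rho B_{t_0}\big)\nabla H(w).$$

The second term is $O(|\varepsilon|)$-Lipschitz. For $t_0$ close to $t_*$, it follows that $\|\bar U_v(w)\|\ge\mu\|v\|$. Since $\nabla H(y,0)=(0,\Psi(y))$, equation (14) gives

$$\bar U(y,0)=e_1(t_0)\big(y-\Psi(y),\,0\big).$$

As $\bar U$ is $\tilde L$-Lipschitz,

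$$e_1(t_0)\|y-\Psi(y)\|\le(1+\tilde L/\mu)\,\|\bar U(y,v)\|.$$

Every fixed point $y^*$ of $\Psi$ gives an equilibrium $(y^*,0,0)$. The three estimates above show that every point with $\|y-\Psi(y)\|\ge c$ has residual at least

$$\min\Big\{1,\ 2Re_{\min},\ \frac{c\,e_1(t_0)}{1+\tilde L/\mu}\Big\}.$$

One query to $\Psi$ answers one query to both clients, so Lemma B.1 applies. Finally, replacing $f$ by $D^2f(\cdot/D)$ preserves $\mu$ and $L$, and multiplies both residuals and heterogeneity by $D$. This gives the claim for every $\sigma_g$. ∎

### B.6 Proof of Corollary 4.7

**1.** The expression in (4) is convex in $t$. At $t=\mu$ it equals $\mu(1+\alpha\rho\mu)$, and its derivative is

$$1-\alpha+\alpha\rho\Big(\bar L-\delta\frac{1+\rho\bar L}{1+\rho\mu}\Big)\ge1-\alpha-\frac{\alpha\rho^2L^2}4.$$

If the right side is nonnegative, then $\tilde\mu\ge\mu$. Otherwise set $\mu=0$. The expression then vanishes at $t=0$ with derivative $1-\alpha-\alpha\rho^2L^2/4<0$. So it is negative at some $t>0$, and it remains negative there for all small $\mu$.

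**2.** Lemma A.3 allows $\ell=L/(1-\theta)$. The proof of Theorem 4.6(a) remains valid with $\mu\le\tilde\mu$ in place of $\tilde\mu$. Take

$$\eta=\frac1\ell,\qquad\lambda=\min\Big\{\frac K{\ell\log(27\tilde\kappa)},\ \frac2{\sqrt{\mu\ell}}\Big\}.$$

Then $\lambda\ge2/\ell$ and $54/(\lambda\mu)\le27\tilde\kappa$, so all conditions of the theorem hold. Hence $T\ge\frac{18}{\lambda\mu}\log\frac2\epsilon$ rounds suffice.

**3.** In the proof of Lemma A.3, $w$ ranges over the ball with center $(1+\rho\bar L)u$ and radius $\rho\delta$. For $\alpha=1$, we have $\tilde\mu<0$ exactly when $\bar L\langle w,u\rangle<\delta\|w\|$ for some such $w$. The largest angle between $w$ and $u$ has sine $\rho\delta/(1+\rho\bar L)$. The condition is therefore

$$\frac{\rho\delta}{1+\rho\bar L}>\sqrt{1-\delta^2/\bar L^2}=\frac{\sqrt{\mu L}}{\bar L},$$

which rearranges to the stated inequality. ∎
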